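# Optimal Random Sampling from Distributed Streams on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator must continuously hold a uniform sample of size $s$ from the union of $k$ streams. The optimal message complexity is known when each site has a direct link to the coordinator. We determine it, up to an absolute constant, for every undirected network with link costs, when a message carries at most one stream element. For streams of at most $n\ge 2s$ elements, the optimal expected cost is $\Theta((sD+P)\log(n/s))$. Here $D$ is the largest distance from a site to the coordinator. The quantity $P$ is the least average cost of a periodic sequence of rooted trees that, for each $i\le\min\{k,n\}$, visits the $i$-th site in farthest-first order about once every $\log(2+i/s)$ steps. The lower bound holds with large probability, even for protocols with a global clock and shared randomness. On trees we obtain a closed formula. Confining all messages to the best single tree loses a factor of $O(\log\log k)$, and for $s=1$ this loss occurs on series-parallel networks. The same expected cost is optimal for sampling with replacement.

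## 1 Introduction

In continuous distributed sampling, $k$ sites observe local streams, and a coordinator must at all times hold a uniform sample of $s$ of the elements seen so far. Cormode et al. [5] introduced the problem. Tirthapura and Woodruff [14] showed that its message complexity is

$$\Theta\left(\frac{k\log(n/s)}{\log(1+k/s)}\right).$$

The denominator is the interesting part of this bound. Sites can work with outdated thresholds, so for $s=1$ the coordinator needs to refresh a site only once per $\log k$ doublings of the stream.

That bound is for a star. In a network of routers or sensors, messages take several hops, one multicast can refresh many sites, and a node can discard a useless element on behalf of another. On a path with $k$ sites and $s=1$, running a star protocol over shortest paths costs $\Omega(k^2/\log k)$ per doubling, while the optimum turns out to be $\Theta(k)$. We ask: *how stale can each site of a given network afford to be, and what does sampling then cost?*

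**Notation.** Logarithms are binary. The network $G$ is a connected undirected graph with positive link costs and shortest-path metric $d$. The coordinator is $\rho$, the set of sites is $K$, and $D=\max_{v\in K}d(\rho,v)$. We write $\mathrm{St}(X)$ for the least cost of a tree containing $X\cup\{\rho\}$. Throughout, $n\ge2s$ bounds the number of elements and $m=\min\{k,n\}$. Hidden constants are absolute unless stated otherwise.

### 1.1 Our Results

List the sites in *farthest-first order*: $v_i$ is a site farthest from $\{\rho,v_1,\dots,v_{i-1}\}$, with ties broken arbitrarily. Let $K_i=\{v_1,\dots,v_{\min\{i,m\}}\}$.

**Definition 1.** A *patrol* is a periodic sequence $(T_t)_{t\in\mathbb Z}$ of trees in $G$, each containing $\rho$, such that for every $\ell\ge1$, any $\ell$ consecutive trees together contain $K_{s2^\ell}$. Its *rate* is the average cost of its trees. Let $P$ be the infimum of the rates of all patrols.

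**New Algorithm.** We turn any patrol of rate $Q$ into a sampling protocol of expected cost $O((sD+Q)\log(n/s))$. Apart from fixed routing tables, a site stores one threshold. The protocol depends on $n$ only through $m$.

**Lower Bound.** For every constant $q\in(0,1)$, every correct protocol has an input on which it pays $\Omega((sD+P)\log(n/s))$ with probability at least $1-q$. The constant depends only on $q$. Messages may carry unlimited control information, but only one element each. The proof extracts a patrol from an execution of the protocol. Thus our algorithm, run with a near-optimal patrol, is optimal on each individual network.

**Trees.** Let $M(i)$ be the largest value of $\mathrm{St}(X)$ over sets $X$ of at most $\min\{i,m\}$ sites, and put

$$\Phi=\sum_{i=1}^m\frac{M(i)-M(i-1)}{\log(2+i/s)} .$$

On trees, $P=\Theta(\Phi)$. On any network, the best protocol that uses only one fixed tree costs $\Theta((sD+\Phi)\log(n/s))$. This is within a factor $O(\log\log(4+k/s))$ of optimal. For $s=1$ we give series-parallel networks where it is worse by a factor $\Omega(\log\log k)$.

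| Network | Optimal cost divided by $\log(n/s)$ | Reference |
|---|---|---|
| Star with unit links | $s+k/\log(2+k/s)$ | [14] |
| Star with link costs $c_1\ge\dots\ge c_k$ | $sc_1+\sum_i c_i/\log(2+i/s)$ | Theorems 1–3 |
| Any tree | $sD+\Phi$ | Theorems 1–3 |
| Any network, using one fixed tree | $sD+\Phi$ | Theorem 4 |
| Any network | $sD+P$ | Theorems 1, 2 |

*Figure 1: Tight bounds, up to constant factors, for $n\ge\max\{k,2s\}$.*

**Sampling With Replacement.** The optimal expected cost is again $\Theta((sD+P)\log(n/s))$. On the star, this removes the $\log s$ factor from the bound in [14].

Our results concern communication. We do not give an efficient algorithm for finding a patrol of rate $O(P)$. Section 6 notes that a known algorithm comes within a triply logarithmic factor.

### 1.2 Related Work

We keep the $s$ smallest random weights and filter with stale thresholds, as in [14]. Announcing each halving of the threshold goes back to [5]. Jayaram et al. [10] extended the star bound to weighted streams. To our knowledge, no bounds for continuous sampling that are tight on every network were known.

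The effect of topology on one-shot communication was studied in [3, 4]. Tang, Li and Tao [13] studied online tracking of aggregates over several topologies. Optimality on each fixed network is called universal optimality; see [7]. Adversaries that feed one site at a time appear in [15]. Lower bounds for monitoring often forbid spontaneous messages [8], and ours does not.

Finding a patrol is a case of the replenishment problem with fixed turnover times of Bosman et al. [1]. The counting argument for trees in Theorem 3 is theirs. They also showed that, for arbitrary turnover times, restricting to a spanning tree can lose a logarithmic factor. In our setting the geometry dictates the turnover times, and the worst loss is doubly logarithmic. Our example modifies the diamond graphs of [9]. The farthest-first order is due to Gonzalez [6].

**Roadmap.** Section 2 gives the model, and Section 3 the algorithm and its correctness. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats trees, and Section 7 treats sampling with replacement.

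## 2 Model

The network is known to all nodes. Nodes other than $\rho$ and the $k$ sites are relays. A message over a link is charged the cost of that link.

Time proceeds in synchronous rounds. At the start of a round, each site observes one element or none. The round then has as many communication steps as the protocol needs. A node's action in a step may depend on the time, on a random string shared by all nodes, and on its *history*: the elements it has observed and the messages it has received, with their times. The input is fixed in advance and may contain idle rounds.

Elements are indivisible. A message carries at most one, and a node can forward or output only elements that it has observed or received.

A protocol is *correct* if, on every input with at most $n$ elements, the coordinator ends each round with a uniform sample of $s$ of the elements so far, without replacement. If there are fewer than $s$, it holds all of them. Cost is summed over all rounds, including idle ones. We assume that on each input the number of messages is almost surely finite, since otherwise the expected cost is infinite. As in [14], a random weight counts as one word.

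We will use two simple lemmas.

**Lemma 1.** *For $1\le i\le m$, every site is within distance $2\,\mathrm{St}(K_i)/i$ of $K_i\cup\{\rho\}$. For every $i\ge1$, $\mathrm{St}(K_i)\le M(i)\le3\,\mathrm{St}(K_i)$.*

**Proof.** Let $r$ be the distance from $v_i$ to $\{\rho,v_1,\dots,v_{i-1}\}$. By the choice of the order, every site is within $r$ of this set, and the points of $K_i\cup\{\rho\}$ are pairwise at least $r$ apart. A closed walk around a Steiner tree gives $2\,\mathrm{St}(K_i)\ge ir$, which proves the first claim. Any $i$ sites can therefore be joined to that tree at total cost $2\,\mathrm{St}(K_i)$. For $i>m$, the second claim is the same as for $i=m$. ∎

Put $\lambda_j=2^{2^j}$ and $S_j=K_{s\lambda_j}$. A *$j$-window* is a set of indices $\{a2^j,\dots,(a+1)2^j-1\}$ with $a\in\mathbb Z$. A *dyadic patrol* is a periodic sequence of trees containing $\rho$ in which, for every $j\ge0$, the trees of each $j$-window together contain $S_j$. Every patrol is a dyadic patrol.

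**Lemma 2.** *(a) If a patrol has rate $Q$, then $\mathrm{St}(K_{s2^\ell})\le\ell Q$ for all $\ell\ge1$. (b) If a dyadic patrol has rate $Q$, then $P\le4Q$.*

**Proof.** (a) Any $\ell$ consecutive trees have a connected union that contains $K_{s2^\ell}\cup\{\rho\}$. Average over the starting index.

(b) Let $T'_t$ be a spanning tree of $T_{4t}\cup\dots\cup T_{4t+3}$. Any $4\ell$ consecutive indices contain a $j$-window with $\ell\le2^j<2\ell$, and $S_j\supseteq K_{s2^\ell}$. So $(T'_t)$ is a patrol of rate at most $4Q$. ∎

## 3 Algorithm

Each element receives a uniform random weight in $(0,1)$, and the coordinator keeps the $s$ elements of least weight. Let $u$ be the $s$-th smallest weight that it holds, with $u=1$ while it holds fewer than $s$ elements. The current *epoch* is $t=\lfloor\log(1/u)\rfloor$.

Each new epoch is announced only on the next two trees of a patrol. Most sites are therefore many epochs behind, and they release far too many elements. But a stale site is close to a fresher one, which discards most of the excess.

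Fix a patrol of rate $Q$. For $i\le m$, the *level* of $v_i$ is the least $\ell\ge1$ with $i\le s4^\ell$. The coordinator has level $0$. The *parent* of a site of level $\ell$ is the nearest node of level less than $\ell$. A site outside $K_m$ has no level, and its parent is the nearest node of $K_m\cup\{\rho\}$. Messages to a parent follow a shortest path.

**Algorithm 1: At site $v$.** Initially $u_v=1$.

1. On observing an element $e$, draw its weight $w$ and handle $(e,w)$ as in step 2.
2. On obtaining $(e,w)$, locally or from a child, send it to the parent if $w<u_v$. Otherwise discard it.
3. On receiving the announcement of epoch $t$, set $u_v=2^{-t}$.

**Algorithm 2: At the coordinator.** Initially choose an offset $\phi$ uniformly from one period of the patrol.

1. On receiving $(e,w)$, add it to the sample. If the sample now has more than $s$ elements, remove the heaviest. Update $u$.
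2. For each epoch number $t\ge1$ that is newly reached or passed, in increasing order, announce $t$ along the trees $T_{\phi+2t}$ and $T_{\phi+2t+1}$.

Within a round, the sites take turns in a fixed order. All messages caused by one element are thus delivered before the next element is handled.

### 3.1 Correctness

**Lemma 3.** *At the end of each round, the coordinator holds a uniform sample without replacement.*

**Proof.** The value $u$ never increases, and $2^{-t}\ge u$ when epoch $t$ is announced. Hence $u_v\ge u$ at all times. An element discarded by a site has weight at least $u$, so it will never be among the $s$ lightest. The coordinator therefore holds the $s$ lightest elements, or all elements if there are fewer. The weights are independent and identically distributed, so this set is uniform. ∎

## 4 Analysis of the Algorithm (Upper Bound)

From one level to the next, the bound on the thresholds doubles, while the bound on the distance to a parent falls by a factor approaching four.

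**Lemma 4.** *Whenever a new element is handled, every site $v$ of level $\ell$ has $u_v\le2^\ell u$.*

**Proof.** Let $t$ be the current epoch. If $t\ge\ell$, then epochs $t-\ell+1,\dots,t$ were announced on $2\ell$ consecutive trees. These trees contain $K_{s4^\ell}$, and hence $v$. So $u_v\le2^{\ell-1-t}$. If $t<\ell$, the same inequality holds because $u_v\le1$. Finally, $u>2^{-t-1}$. ∎

**Lemma 5.** *For $\ell\ge1$, a site of level $\ell+1$ is within distance $4\ell Q/(s4^\ell)$ of its parent.*

**Proof.** Such a site exists only if $s4^\ell<m$. By Lemma 2(a), $\mathrm{St}(K_{s4^\ell})\le2\ell Q$. Apply Lemma 1 with $i=s4^\ell$. ∎

**Theorem 1.** *On every input with at most $n$ elements, where $n\ge2s$, the algorithm has expected cost $O((sD+Q)\log(n/s))$.*

**Proof.** We bound three kinds of messages.

*Elements sent by sites in $K_m$.* An element visits at most one site of each level. Its weight is independent of the current $u$. By Lemma 4, given $u$, it is forwarded from level $\ell$ with probability at most $2^\ell u$. Sites of level 1 are within $D$ of $\rho$. By Lemma 5, the conditional expected cost of the element is at most

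$$u\left(2D+\sum_{\ell\ge1}2^{\ell+1}\frac{4\ell Q}{s4^\ell}\right)=u\left(2D+\frac{16Q}{s}\right).$$

Just before the $a$-th element, $E[u]=\min\{1,s/a\}$. Summing over $a\le n$ gives at most $(2sD+16Q)(1+\ln(n/s))$.

*Announcements.* Epoch $x$ is reached only if at least $s$ weights are at most $2^{-x}$. By Markov's inequality, this has probability at most $n2^{-x}/s$. So the expected number of epochs announced is at most $\log(n/s)+2$. The offset $\phi$ is uniform and independent of the weights, so each announcement costs $2Q$ in expectation.

*Elements sent by sites outside $K_m$.* Such sites exist only if $m=n<k$. By Lemmas 1 and 2(a), the first hops of all elements together cost at most

$$n\cdot\frac{2\,\mathrm{St}(K_n)}{n}\le2\lceil\log(n/s)\rceil Q.$$

Since $\log(n/s)\ge1$, the theorem follows. ∎

## 5 Lower Bound

**Theorem 2.** *For every $q\in(0,1)$ there is $c_q>0$ such that the following holds for every network and all $n\ge2s$. Every correct protocol has an input with at most $n$ elements on which it pays at least $c_q(sD+P)\log(n/s)$ with probability at least $1-q$.*

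The term $sD$ is the cost of moving the sampled elements.

**Lemma 6.** *Let $B=\lceil2/q\rceil$. On some input, the cost is at least $sD\log(n/s)/(2\log B)$ with probability at least $1-q$.*

**Proof.** Let $h=\lfloor\log_B(n/s)\rfloor$, and give $sB^h$ elements to $v_1$, one per round. Inspect the sample after $sB^i$ elements, for $i=0,\dots,h$. Let $Z$ count, over all $i\ge1$, the elements of the $i$-th sample that are among the first $sB^{i-1}$ elements. Then $E[Z]=hs/B$, so $Z\le s(h+1)/2$ with probability at least $1-q$. At least $s(h+1)-Z$ distinct elements reach $\rho$. Each costs at least $D$, since no message carries two. ∎

For the term $P$, we first show that long idle periods make the clock useless.

Fix sites $a_1,\dots,a_N$ with $N\le n$, distinct elements $e_1,\dots,e_N$, and rounds $\theta_1<\dots<\theta_{N+1}$. *Slot $i$* consists of the rounds in $[\theta_i,\theta_{i+1})$. For $A\subseteq[N]$, let $X_A$ be the execution in which $a_i$ observes $e_i$ in round $\theta_i$ for each $i\in A$, and nothing else arrives. All these executions use the same random string.

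**Lemma 7.** *The rounds $\theta_i$ can be chosen so that an event $\mathcal Q$ of probability at least $1-q/2$ implies the following, for all $A\subseteq[N]$ and $i\le N$.*

- *If $i\notin A$, then $X_A$ sends no message in slot $i$.*
- *If $i\in A$, then every node that sends in slot $i$ of $X_A$ either is $a_i$ or has received a message earlier in that slot.*

**Proof.** Suppose $\theta_1,\dots,\theta_{i-1}$ have been chosen. There are finitely many executions $X_A$ with $A\subseteq[i-1]$, and each almost surely sends finitely many messages. Choose $\theta_i$ so large that, with probability at least $1-q2^{-i-1}$, none of them sends a message from round $\theta_i$ on. Let $\mathcal Q$ be the intersection of these events.

Consider a node that has so far neither observed nor received anything in slot $i$ of $X_A$. It has the same history as in $X_{A\cap[i-1]}$. On $\mathcal Q$ it therefore sends nothing. Both claims follow. ∎

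Write $X=X_{[N]}$. A *burst* $\beta$ is an interval of slots whose elements all arrive at one site $v$. Let $F_\beta$ be the graph consisting of $v$ and the links that $X$ uses during $\beta$. On $\mathcal Q$, this graph is connected.

Fix a slot $p$ no later than the first slot of $\beta$. Let $U$ consist of $\rho$ and all nodes that, in $X$, observe an element or receive a message from slot $p$ up to, but excluding, the first slot of $\beta$. Call $\beta$ *isolated since $p$* if $F_\beta$ has no node in $U$.

**Lemma 8.** *If $\beta$ has $b$ slots and $n_0=p-1$, then*

$$\Pr[\mathcal Q\text{ holds and }\beta\text{ is isolated since }p]\le\frac{n_0}{n_0+sb}.$$

**Proof.** Compare $X$ with $X'=X_{[p-1]\cup\beta}$, which omits the arrivals between slot $p$ and the burst. Suppose $\mathcal Q$ holds and $\beta$ is isolated. The executions agree before slot $p$, and $X'$ is silent from slot $p$ until $\beta$ begins. So when $\beta$ begins, every node outside $U$ has the same history in both.

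We claim that $X$ and $X'$ send the same messages during $\beta$. Suppose they do so up to some step. By Lemma 7, in either execution, the only nodes that can send in this step are $v$ and the nodes that have already received a message during $\beta$. These nodes lie in $F_\beta$, and hence outside $U$. They have the same history in both executions, so they act identically. This proves the claim.

Since $\rho\notin F_\beta$, the coordinator in $X'$ receives nothing during $\beta$. At the end of $\beta$, its sample therefore misses all $b$ elements of the burst. But $X'$ is a correct execution on a fixed input, with $n_0+b$ elements at that time. So this has probability at most

$$\left(\frac{n_0}{n_0+b}\right)^s\le\frac{n_0}{n_0+sb},$$

by Bernoulli's inequality. If $n_0<s$, the probability is zero. ∎

**Proof of Theorem 2.** Put $x=\log(n/s)$.

**Corner Cases.** If $P\le32sD/q$, Lemma 6 proves the theorem. So assume $P>32sD/q$. It now suffices to force a cost of $Px/96$.

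Suppose $\mathrm{St}(K_m)\ge Px/96$. Give one element to each site of $K_m$, spaced as in Lemma 7. Treat each slot as a burst, and take $p=1$. By Lemma 8, on $\mathcal Q$, almost surely each $F_\beta$ contains $\rho$ or meets an earlier one. The links used then connect $K_m$ to $\rho$, so the cost is at least $\mathrm{St}(K_m)$.

A constant sequence of trees shows that $P\le\mathrm{St}(K_m)$. Hence the last case includes every $n<8s$.

**Main Case.** Now $n\ge8s$ and $\mathrm{St}(K_m)<Px/96$. Let $L\ge0$ be the largest integer with $s\,8^{2^L}\le n$. Then $2^L>x/6$.

*The input.* A *$j$-phase* that begins after $n_0$ elements, where $s$ divides $n_0$, is defined recursively.

1. If $j>0$, run two $(j-1)$-phases.
2. Then run $s\lambda_j$ bursts of $\lambda_jn_0/s$ elements each. They arrive at sites of $S_j$, and every site of $S_j$ gets at least one burst.

A $j$-phase multiplies the number of elements by an integer $g_j$, where $g_0=5$ and $g_j=g_{j-1}^2+\lambda_j^2$. We have $g_j\le\lambda_j^3-\lambda_j$. Indeed, this holds for $j=0$, and for $y=\lambda_{j-1}\ge2$,

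$$(y^3-y)^2+y^4\le y^6-y^2.$$

The input consists of $s$ elements at $v_1$ followed by one $L$-phase, spaced as in Lemma 7. It has at most $s\lambda_L^3=s\,8^{2^L}\le n$ elements.

*Few bursts are isolated.* Call a burst from step 2 of a phase *bad* if it is isolated since the first slot of that phase. In a $j$-phase, Lemma 8 bounds the probability that $\mathcal Q$ holds and a given burst is bad by $1/(1+\lambda_j)$. Each phase therefore contributes at most $s$ bad bursts in expectation on $\mathcal Q$. There are fewer than $2^{L+1}$ phases. By Markov's inequality, with probability at least $1-q$, the event $\mathcal Q$ holds and at most $2^{L+2}s/q$ bursts are bad. Fix such an execution, and let $C$ be its cost.

*Extracting a patrol.* Number the $0$-phases $0,\dots,2^L-1$, and call these numbers *days*. The days inside a $j$-phase form a $j$-window. For each bad burst $\beta$, add to $F_\beta$ a shortest path from its site to $\rho$. This costs at most $D$.

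We process the bursts in time order and assign each to a day in the window of its phase.

- If $F_\beta$ contains $\rho$, choose any day in the window.
- Otherwise $\beta$ is not bad. So $F_\beta$ shares a node with $F_{\beta'}$ for some earlier burst $\beta'$ of the same phase or of one of its subphases. The day of $\beta'$ lies in the window of $\beta$. Assign $\beta$ to that day.

By induction, the graphs assigned to day $t$, together with $\rho$, form a connected graph. Let $T_t$ be a spanning tree of it. For $j\le L$, the trees of each $j$-window contain $S_j$, since every site of $S_j$ has a burst in the corresponding phase.

Merge an optimal Steiner tree for $K_m$ into $T_0$, and repeat the sequence with period $2^L$. This also covers $S_j$ in each $j$-window with $j>L$, so we have a dyadic patrol.

The bursts occupy disjoint slots, so before the added paths the graphs $F_\beta$ have total cost at most $C$. Lemma 2(b) gives

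$$P\le\frac{4}{2^L}\left(C+\frac{2^{L+2}sD}{q}+\mathrm{St}(K_m)\right).$$

Since $P>32sD/q$, we obtain $C+\mathrm{St}(K_m)\ge2^LP/8>Px/48$. Hence $C\ge Px/96$. ∎

## 6 Sampling Over a Single Tree

It is convenient to replace $\Phi$ by

$$\Phi^*=\sum_{j\ge0}2^{-j}M(s\lambda_j).$$

The increment $M(i)-M(i-1)$ has coefficient $2^{1-j}$ in $\Phi^*$, where $j$ is least with $i\le s\lambda_j$. For this $j$ we have $2^{j-1}\le\log(2+i/s)\le2^{j+1}$. Hence $\Phi\le\Phi^*\le4\Phi$.

Let $J\ge0$ be least with $s\lambda_J\ge m$. Then $J=O(\log\log(4+m/s))$, and $S_j=K_m$ for all $j\ge J$.

**Theorem 3.** *On every network, $P\le4\Phi^*\le12(J+2)P$. If $G$ is a tree, then $\Phi^*\le6P$.*

**Proof.** For each $j\le J$, use an optimal Steiner tree for $S_j$ at every index divisible by $2^j$. This is a dyadic patrol of rate at most $\Phi^*$, so $P\le4\Phi^*$.

By Lemmas 1 and 2(a), each term of $\Phi^*$ is at most $3P$. The terms with $j\ge J$ sum to twice the $J$-th term. So $\Phi^*\le3(J+2)P$.

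Now let $G$ be a tree. For a link $e$ that separates $\rho$ from some site of $K_m$, let $j(e)$ be the least $j$ such that $e$ separates $\rho$ from some site of $S_j$. Any $2^{j(e)}$ consecutive trees of a patrol use $e$. Writing $c(e)$ for the cost of $e$, and using Lemma 1,

$$P\ge\sum_ec(e)2^{-j(e)}=\frac12\sum_{j\ge0}2^{-j}\,\mathrm{St}(S_j)\ge\frac{\Phi^*}{6}.\qquad∎$$

For example, suppose that links have unit cost, every node other than $\rho$ is a site, $s=1$, and $n\ge k$. If $D\le k^{1-\varepsilon}$ for a constant $\varepsilon>0$, then $M(i)\le\min\{k,iD\}$ gives $\Phi^*=O(k/\log k)$. Lemma 2(a) gives $P\ge k/\lceil\log k\rceil$. So sampling on such a network, a square grid for instance, costs the same as on the star, up to a factor depending on $\varepsilon$.

**Theorem 4.** *Among protocols that send all messages over one fixed tree $H\subseteq G$ containing $K\cup\{\rho\}$, the optimal expected cost, for the best $H$, is $\Theta((sD+\Phi)\log(n/s))$.*

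**Proof.** By Theorems 1–3, the optimal cost on $H$ is $\Theta((sD_H+\Phi^*_H)\log(n/s))$, where subscripts denote quantities measured in $H$. Since $D_H\ge D$ and $M_H\ge M$, the lower bound follows.

For the upper bound we use a theorem of Khuller, Raghavachari and Young [11]. Every connected rooted weighted graph has a spanning tree of cost at most three times the minimum, in which all distances from the root at most double.

Apply it to the metric on $X\cup\{\rho\}$, whose minimum spanning tree costs at most $2\,\mathrm{St}(X)$. Replace edges by shortest paths, take a shortest-path tree of their union, and prune it. This gives a tree of cost at most $6\,\mathrm{St}(X)$ that contains each $v\in X$ at depth at most $2d(\rho,v)$. Its leaves lie in $X\cup\{\rho\}$.

Let $H_0$ be this tree for $S_0$. For $1\le j\le J$, contract $H_{j-1}$ into the root, build the tree for $S_j$, and add its links to $H_{j-1}$ to get $H_j$. One more such step for $K$ gives $H=H_{J+1}$.

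For $j\le J$, put $n_j=|S_j|$ and $\delta_j=2M(n_j)/n_j$. By Lemma 1, every site is within $\delta_j$ of $H_j$ in $G$. So every node of $H_{j+1}$ is within $2\delta_j$ of $H_j$ along $H$. Therefore

$$M_H(n_j)\le6\sum_{i\le j}M(n_i)+2n_j\sum_{i=j}^J\delta_i,\qquad D_H\le2D+2\sum_{i=0}^J\delta_i.$$

The numbers $2^{-j}\lambda_j$ are $2,2,4,32,\dots$, and each partial sum is at most twice its last term. Since $n_j=s\lambda_j$ for $j<J$ and $n_J\ge n_{J-1}$, we get $\sum_{j\le i}2^{-j}n_j\le5\cdot2^{-i}n_i$ for all $i\le J$. Exchanging the order of summation gives

$$\Phi^*_H\le2\sum_{j\le J}2^{-j}M_H(n_j)\le2(12\Phi^*+20\Phi^*)=64\Phi^*.$$

Finally, $\delta_0\le2D$, and $n_i\ge s\lambda_{i-1}\ge s2^i$ for $1\le i\le J$. Hence $sD_H\le6sD+4\Phi^*$. ∎

Theorems 3 and 4 show that one tree loses at most a factor $O(\log\log(4+k/s))$. This loss can occur.

**Theorem 5.** *For $s=1$ and $n\ge k$, there are arbitrarily large series-parallel networks with equal link costs on which every protocol confined to one fixed tree has expected cost $\Omega(\log\log k)$ times the optimum.*

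**Proof.** Let $G_0$ be a single link of cost $1$ from $\rho$ to a node $z$. A *diamond* consists of two parallel paths of two links each, called side $0$ and side $1$. Obtain $G_{j+1}$ from $G_j$ by replacing each link with a chain of $\lambda_j/2$ diamonds, whose links cost $2/\lambda_{j+1}$. Each chain has end-to-end distance $2/\lambda_j$, so distances between old nodes are preserved. By induction, $G_j$ has $E_j=2^{j-1}\lambda_j$ links.

Take $G=G_L$ with $L\ge1$, and make every node other than $\rho$ a site. Then $D=1$. Let $V_j$ be the node set of $G_j$. We have $E_j/2\le|V_j|\le E_j+1$ and $E_j\le\lambda_{j+1}$.

*One tree is expensive.* The nodes of $V_j$ are pairwise at least $2/\lambda_j$ apart. A closed walk around a Steiner tree gives

$$M(\lambda_{j+1})\ge\mathrm{St}(V_j)\ge|V_j|/\lambda_j\ge2^{j-2}\qquad(0\le j\le L).$$

Hence $\Phi^*\ge(L+1)/8$. Since $k\le\lambda_{L+1}$, this is at least $(\log\log k)/8$.

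*A patrol is cheap.* Let $\pi_t$ be the path from $\rho$ to $z$ that, in every diamond created in passing from $G_j$ to $G_{j+1}$, takes the side given by bit $j$ of $t\bmod 2^L$. Each $\pi_t$ costs $1$. By induction, every link of $G_j$ is followed, in subdivided form, by the paths of one residue class modulo $2^j$. So the paths of any $j$-window contain $V_j$, for $j\le L$.

Every node is within $1/\lambda_j$ of $V_j$, and $|S_j|\le\lambda_j$. In each $j$-window with $j\le L$, we can therefore attach all of $S_j$ to the paths of that window at total cost at most $1$. This gives a dyadic patrol of rate at most $1+\sum_j2^{-j}\le3$. So $P\le12$, and Theorems 1 and 4 complete the proof. ∎

**Finding a patrol.** Repeating the cheapest $J$-window of a patrol gives a dyadic patrol of no greater rate. Finding the best dyadic patrol of period $2^J$ is an inventory routing problem with $2^J$ days. Each site of $S_j$ has a demand at the end of each $j$-window, with zero holding cost inside the window and prohibitive holding cost before it. Bosman and Olver [2, Theorem 1.1] approximate inventory routing over $T$ days within $O(\log\log T)$ in randomized polynomial time. With Lemma 2(b) and Theorem 1, this constructs a protocol within a factor $O(\log\log\log(16+k/s))$ of optimal.

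## 7 Sampling With Replacement

Now the coordinator must hold $s$ independent uniform draws from the elements so far. We give each element an increasing sequence of weights, as in Rivest's consistent sampling with replacement [12].

**Theorem 6.** *For every network and all $n\ge2s$, the optimal expected cost of sampling with replacement is $\Theta((sD+P)\log(n/s))$.*

**Proof.** Give each element an independent Poisson process of rate one on $(0,\infty)$. In the union of these processes, the owners of the $s$ smallest points are independent and uniform.

The weight of an element is now its first point. When the element reaches the coordinator, the coordinator generates its next $s-1$ points. It keeps the $s$ smallest points overall, and $u$ is the largest of these. Initially $u=u_v=\infty$, and the epoch is $t=\max\{0,\lfloor\log(1/u)\rfloor\}$. The algorithm is otherwise unchanged. It is correct because $u_v\ge u$ still holds.

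Given the past, a new element is forwarded from level $\ell$ with probability at most $2^\ell\min\{1,u\}$. For $t\ge\ell$, this follows from the proof of Lemma 4 and $\Pr[w<y]\le y$. For $t<\ell$, the bound exceeds $1$. After $a\ge1$ elements, $E[u]=s/a$, and $\Pr[u\le2^{-x}]\le a2^{-x}/s$ by Markov's inequality. The calculation in Theorem 1 now gives the upper bound.

For the lower bound, Lemma 8 still holds, since $s$ independent draws miss the burst with probability exactly $(n_0/(n_0+b))^s$. So the proof of Theorem 2 with $q=1/2$ applies whenever $P>64sD$.

It remains to replace Lemma 6. Give all elements to $v_1$, and inspect the sample after $N=s2^i$ elements, for $1\le i\le\lfloor\log(n/s)\rfloor$. Each of the latest $N/2$ elements is in the sample with probability $1-(1-1/N)^s\ge s/(2N)$. Each inspection thus finds, in expectation, at least $s/4$ distinct elements that arrived since the previous one. The expected cost is therefore $\Omega(sD\log(n/s))$. ∎
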